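\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Mem}{\mathcal{M}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda^+_{\min}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{A Short Proof of the Communication Lower Bound\\ for Decentralized Personalized Min-Max Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In decentralized personalized federated learning, each device trains its own model and a network penalty keeps neighboring models close. For the min-max version of this problem, Borodich et al.\ gave the lower bound
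$\Omega\big(\min\{\sqrt{\lambda\lmax(W)/\mu},\,\sqrt{\chi}L/\mu\}\log\frac1\varepsilon\big)$
on the number of communication rounds. Their argument solves a two-sided recurrence on a path and estimates an explicit eigenvalue in three parameter regimes. We give a short, self-contained proof with a different hard problem. Its optimality system is triangular, so the solution is found by forward substitution, and the Cauchy--Schwarz inequality bounds its decay in all regimes at once. The problem is finite-dimensional, the gossip matrix has exactly the prescribed extreme eigenvalues, and the bound holds for gradient, proximal and summand oracles. Separately, we shorten the analysis of the two matching deterministic methods.
\end{abstract}

\section{Introduction}

In federated learning the data stay on the devices that collected them, and exchanging messages often costs more than computing. Lower bounds on the number of communication rounds show how much of this cost is unavoidable.

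{\bf Personalized FL.}
One way to personalize is to give each device its own model and to penalize disagreement. For minimization, the complexity of this formulation was studied by Hanzely et al.\ \cite{hanzely} with a central server and by Sadiev et al.\ \cite{sadiev} on networks. The penalty makes lower bounds harder to prove than in consensus optimization \cite{arjevani,scaman}. There the solution does not depend on the network and can be taken from Nesterov's example \cite{nesterov}. Here it varies from node to node and depends on the gossip matrix.

{\bf Saddle Point Problems.}
Borodich et al.\ \cite{source} extended the formulation to min-max problems. Their Theorem~1 is the communication lower bound on which the optimality of their methods rests, and it is the theorem we reprove. Its proof in \cite{source} eliminates the minimizing variable and then relies on the calculations of \cite[Appendix~B]{sadiev}. We know of no simpler proof in the literature.

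\subsection{Problem formulation}

The problem of \cite{source} is
\begin{equation}\label{PF}
\min_{x_1,\dots,x_M}\ \max_{y_1,\dots,y_M}\ \sum_{m=1}^M f_m(x_m,y_m)+\frac\lambda2\big\|\sqrt W X\big\|^2-\frac\lambda2\big\|\sqrt W Y\big\|^2 .
\end{equation}
Node $m$ holds the function $f_m$ and the $m$th rows $x_m,y_m$ of the matrices $X,Y$. The gossip matrix $W$ describes the network, and $\lambda>0$ is the weight of the penalty.

\subsection{Summary of Contributions}

A Hessian is symmetric, so in a hard minimization problem each coordinate acts on both the next coordinate and the previous one. A monotone operator need not be symmetric. We use this freedom to let each coordinate act on the next one only. Table~\ref{tab} shows what this saves.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Step & Proof in \cite{source,sadiev} & This paper\\ \hline
Inner nodes of the path & recurrence solved in closed form & not needed\\
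Passing between coordinates & explicit $2\times2$ transfer matrix & forward substitution\\
Last coordinate & boundary term tuned to an eigenvector & not needed\\
Rate of decay & nested radicals, three regimes & Cauchy--Schwarz, one case\\ \hline
\end{tabular}
\caption{The two proofs of the communication lower bound.}\label{tab}
\end{table}

\begin{itemize}
\item We prove \cite[Theorem~1]{source} in full, with explicit constants (Theorem~\ref{th:lower}). The whole proof is in Appendix~\ref{app:lower} and uses only elementary linear algebra.
\item As an independent complement, we derive the upper bounds of \cite[Theorems~2 and~4]{source} from one standard inequality (Section~\ref{sec:alg}). The finite-sum methods of \cite{source} are not treated.
\end{itemize}

Several ingredients are borrowed. Revealing coordinates one at a time is Nesterov's device \cite{nesterov}, and giving the odd and even links to different machines goes back to \cite{arjevani}. The two distant groups of nodes and the path with one weakened edge come from \cite{scaman}. Shift operators are known hard instances on a single machine \cite{park,li}. Our contribution is the triangular instance for \eqref{PF} and the estimate of its solution (Lemmas~\ref{lem:solution} and~\ref{lem:rate}). Appendix~\ref{app:comp} gives a closer comparison.

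\section{Notation and Assumptions}

Vectors carry the Euclidean norm and matrices of variables the Frobenius norm. We write $\|\cdot\|_{\rm op}$ for the spectral norm, $e_t$ for the standard basis vectors, $\one$ for the all-ones vector and $\one_\V$ for the indicator of a set $\V$. The saddle operator of $f_m$ is $B_m=(\nabla_xf_m,-\nabla_yf_m)$.

\begin{assumption}\label{as:L}
Every $f_m$ is $L$-smooth, that is, $B_m$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:mu}
Every $f_m$ is $\mu$-strongly convex--strongly concave, that is,
$\langle B_m(z)-B_m(z'),z-z'\rangle\ge\mu\|z-z'\|^2$ for all $z,z'$.
\end{assumption}

Let $z=[X,Y]$, and let $B$ apply $B_m$ to the $m$th row of $z$. The solution $z^*$ of \eqref{PF} is the unique zero of the strongly monotone operator $z\mapsto B(z)+\lambda Wz$. A point $z$ is an \emph{$\varepsilon$-solution} if $\|z-z^*\|^2\le\varepsilon$.

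{\bf Communication network.}
The $M$ nodes form a connected undirected graph, with graph distance $\dist$.

\begin{definition}
A gossip matrix is a symmetric positive semidefinite $W\in\R^{M\times M}$ with kernel $\spn\{\one\}$ whose off-diagonal entries vanish outside the edges of the graph. Its largest and smallest positive eigenvalues are $\lmax(W)$ and $\lmin(W)$, and $\chi=\lmax(W)/\lmin(W)$.
\end{definition}

{\bf Local oracles.}
At a point $(x,y)$, the gradient oracle of node $m$ returns $B_m(x,y)$. The proximal oracle returns $(I+\eta B_m)^{-1}(x,y)$ for any requested $\eta>0$. If $f_m$ is an average of several functions, the summand oracle returns the saddle operator of one of them. In our hard problem all summands are taken equal to $f_m$, so this oracle coincides with the gradient oracle.

\section{Lower bounds}

We consider the algorithms of \cite[Assumption~3]{source} and let them use all the oracles together.

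\begin{assumption}\label{as:alg}
Node $m$ has a memory $\Mem_m$, which is initially the span of its starting point. In a local step, $\Mem_m$ is replaced by the span of $\Mem_m$ and an answer of a local oracle at a point of $\Mem_m$. In a communication round, each $\Mem_m$ is replaced by the span of the memories of $m$ and its neighbors. Node $m$ outputs a point of $\Mem_m$.
\end{assumption}

\begin{theorem}\label{th:lower}
Let $\mu,\lambda>0$, $L\ge2\mu$, $\lmax\ge\lmin>0$ and $\lambda\lmin\ge\mu$. Put $\chi=\lmax/\lmin$ and
\[
N=\min\left\{\sqrt{\frac{\lambda\lmax}{\mu}},\ \frac L\mu\sqrt\chi\right\}.
\]
For every integer $k>0$ and every $R>0$ there is a problem \eqref{PF} satisfying Assumptions~\ref{as:L} and~\ref{as:mu}, with $\lmax(W)=\lmax$, $\lmin(W)=\lmin$ and $\|z^*\|=R$, that has the following property. If an algorithm satisfying Assumption~\ref{as:alg} starts at $z^0=0$ and makes $q\le k$ communication rounds and any number of local steps, then its output $\hat z$ satisfies
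\begin{equation}\label{eq:main}
\|\hat z-z^*\|^2\ \ge\ \frac{R^2}{2}\exp\left(-52\Big(\frac qN+1\Big)\right).
\end{equation}
In particular, if $k\ge N\log(R^2/\varepsilon)$, then finding an $\varepsilon$-solution takes at least
\[
\frac N{52}\log\frac{R^2}{2\varepsilon}-N
=\Omega\left(\min\left\{\sqrt{\frac{\lambda\lmax(W)}{\mu}},\ \frac L\mu\sqrt\chi\right\}\log\frac1\varepsilon\right)
\quad\text{communication rounds.}
\]
\end{theorem}

As in \cite{source}, the dimension grows with $k$. The condition $\chi\ge3$ imposed there is not needed.

The proof uses little about the network. It applies to any gossip matrix on any graph with two disjoint groups of $n\ge M/3$ nodes each. If the groups are at distance $\Delta$, it gives \eqref{eq:main} with $N$ replaced by $2\Delta\min\{\sqrt{\lambda\lmin/\mu},L/\mu\}$.

\section{Optimal Algorithms}\label{sec:alg}

This section is not used in the proof of Theorem~\ref{th:lower}. We recall the two sliding methods of \cite{source}, with different constants and, in the second method, a different inner solver. Assumptions~\ref{as:L} and~\ref{as:mu} are in force. Write $A=\lambda W$ and $\ell=\lambda\lmax(W)$. A multiplication by $A$ costs one communication round. As in \cite{source}, the initial value of the Lyapunov function is suppressed inside $\log\frac1\varepsilon$. The proofs are in Appendix~\ref{app:upper}.

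\subsection{Sliding for small $\lambda$}

Let $\alpha=\min\{1,\sqrt{\mu/\ell}\}$ and $\eta=\alpha/(4\mu)$. Starting from $u=z=z^0$, repeat
\begin{equation}\label{alg1}
v=\alpha z+(1-\alpha)u,\qquad z^+=z-\eta\big(Av+B(w)\big),\qquad u^+=\alpha w+(1-\alpha)u .
\end{equation}
The point $w$ is computed locally, by the extragradient method \cite{korpelevich}, so that $\|w-z^+\|\le\frac12\|w-z\|$.

\begin{theorem}\label{th:small}
If $\sqrt{\ell/\mu}\le L/\mu$, then method \eqref{alg1} finds an $\varepsilon$-solution with
$\mathcal O\big(\max\{1,\sqrt{\ell/\mu}\}\log\frac1\varepsilon\big)$ communication rounds and
$\mathcal O\big(\frac L\mu\log\frac{2L}\mu\log\frac1\varepsilon\big)$ gradient calls per node.
\end{theorem}

\subsection{Sliding for large $\lambda$}

Let $\eta=1/(4L)$, $\delta=\eta\mu/64$ and $C=I+\eta A$. On $(\ker W)^\perp$ the spectrum of $C$ lies in a positive interval whose endpoints have ratio at most $\chi$. Hence there is a Chebyshev polynomial $r(t)=1-tp(t)$ of degree $\mathcal O(\sqrt\chi\log\frac1\delta)$ with $|r|\le\delta$ on this interval \cite{saad}. Starting from $z^0$ and $s^{-1}=0$, repeat
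\begin{equation}\label{alg2}
\begin{aligned}
v^i&=z^i-\eta B(z^i), & s^i&=s^{i-1}+p(C)(v^i-Cs^{i-1}),\\
w^i&=v^i-\eta As^i, & z^{i+1}&=w^i+\eta\big(B(z^i)-B(w^i)\big).
\end{aligned}
\end{equation}
This is Tseng's method \cite{tseng}, with $w^i$ approximating $C^{-1}v^i$.

\begin{theorem}\label{th:large}
Method \eqref{alg2} finds an $\varepsilon$-solution with
$\mathcal O\big(\frac L\mu\sqrt\chi\log\frac{2L}\mu\log\frac1\varepsilon\big)$ communication rounds and
$\mathcal O\big(\frac L\mu\log\frac1\varepsilon\big)$ gradient calls per node.
\end{theorem}

\section{Conclusions and Future work}

The lower bound for \eqref{PF} is easier to prove directly than through a minimization problem, because a saddle operator can pass information between coordinates in one direction. For the same reason, our instance does not cover the minimization bound of \cite{sadiev}. It would be useful to have an equally short proof in that setting.

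\begin{thebibliography}{99}
\bibitem{source} E.~Borodich, A.~Beznosikov, A.~Sadiev, V.~Sushko, N.~Savelyev, M.~Tak\'a\v c, A.~Gasnikov. Decentralized personalized federated learning for min-max problems. arXiv:2106.07289.
\bibitem{sadiev} A.~Sadiev, E.~Borodich, A.~Beznosikov, D.~Dvinskikh, S.~Chezhegov, R.~Tappenden, M.~Tak\'a\v c, A.~Gasnikov. Decentralized personalized federated learning: lower bounds and optimal algorithm for all personalization modes. \emph{EURO J. Comput. Optim.} 10 (2022), 100041.
\bibitem{hanzely} F.~Hanzely, S.~Hanzely, S.~Horv\'ath, P.~Richt\'arik. Lower bounds and optimal algorithms for personalized federated learning. \emph{NeurIPS}, 2020.
\bibitem{arjevani} Y.~Arjevani, O.~Shamir. Communication complexity of distributed convex learning and optimization. \emph{NeurIPS}, 2015.
\bibitem{scaman} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T.~Lee, L.~Massouli\'e. Optimal algorithms for smooth and strongly convex distributed optimization in networks. \emph{ICML}, 2017.
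\bibitem{nesterov} Yu.~Nesterov. \emph{Lectures on Convex Optimization}. Springer, 2018.
\bibitem{park} J.~Park, E.~K.~Ryu. Exact optimal accelerated complexity for fixed-point iterations. \emph{ICML}, 2022.
\bibitem{li} Y.~Li, H.~Zhang, C.~Zhang, W.~Wu, C.~Zheng, C.~Fang, H.~Li, Z.~Lin. Near-optimal higher-order oracle complexity for convex--concave minimax optimization. arXiv:2609.28246.
\bibitem{yoon} T.~Yoon, E.~K.~Ryu. Accelerated algorithms for smooth convex-concave minimax problems with $\mathcal O(1/k^2)$ rate on squared gradient norm. \emph{ICML}, 2021.
\bibitem{korpelevich} G.~M.~Korpelevich. The extragradient method for finding saddle points and other problems. \emph{Ekonomika i Mat. Metody} 12 (1976), 747--756.
\bibitem{tseng} P.~Tseng. A modified forward-backward splitting method for maximal monotone mappings. \emph{SIAM J. Control Optim.} 38 (2000), 431--446.
\bibitem{solodov} M.~V.~Solodov, B.~F.~Svaiter. A hybrid approximate extragradient--proximal point algorithm using the enlargement of a maximal monotone operator. \emph{Set-Valued Anal.} 7 (1999), 323--345.
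\bibitem{saad} Y.~Saad. \emph{Iterative Methods for Sparse Linear Systems}, 2nd ed. SIAM, 2003.
\end{thebibliography}

\appendix

\section{Lower bounds}\label{app:lower}

\subsection{Notation}

Put
\[
\sigma=\lambda\lmin,\qquad \kappa=\min\Big\{\sqrt{\frac\sigma\mu},\ \frac L\mu\Big\},\qquad c=\frac{\kappa\mu}6,\qquad d=2k+4 .
\]
Then $\kappa\ge1$ and $N=\kappa\sqrt\chi$. Both $x_m$ and $y_m$ will lie in $\R^d$.

\subsection{Proof of Theorem \ref{th:lower}}

{\bf The network.}
Following \cite{scaman}, we construct a network with the prescribed eigenvalues, $M=3n$ nodes, and two groups $\V_1,\V_2$ of $n$ nodes each at distance
\begin{equation}\label{eq:Delta}
\Delta\ge\sqrt\chi/2 .
\end{equation}
If $\chi<3$, take a triangle, two of its vertices as the groups, and any symmetric $W$ with $W\one=0$ whose other eigenvalues are $\lmin$ and $\lmax$.

Let $\chi\ge3$. The Laplacian of the path on $3n$ nodes has eigenvalues $4\sin^2\frac{\pi i}{6n}$, $0\le i<3n$, and hence condition number $\cot^2\frac\pi{6n}$. This equals $3$ for $n=1$. Take the largest $n$ for which it is at most $\chi$. As the weight of one edge decreases from $1$ to $0$, the condition number varies continuously and tends to infinity, so it equals $\chi$ for some positive weight. Let $W$ be the multiple of this weighted Laplacian with the prescribed eigenvalues. Let $\V_1$ and $\V_2$ be the first and last $n$ nodes. Then $\Delta=n+1$, and $\sqrt\chi<\cot\frac\pi{6\Delta}<2\Delta$ by the choice of $n$.

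\medskip
{\bf The functions.}
Extend the notation periodically by $\V_{t+2}=\V_t$. Let $c_m=c$ for $m\in\V_1\cup\V_2$ and $c_m=0$ otherwise. Define the $d\times d$ matrices
\[
S_m=\sum_{2\le t\le d:\ m\in\V_t}e_te_{t-1}^\top,\qquad T_m=\mu I+c_m(I-2S_m).
\]
Thus the nodes of $\V_t$ are those that shift coordinate $t-1$ to coordinate $t$. For a vector $a\in\R^M$ supported on $\V_1$, chosen below, set
\begin{equation}\label{eq:bad}
f_m(x,y)=\big\langle x-y,\ \tfrac12T_m(x+y)-a_me_1\big\rangle .
\end{equation}
Differentiating gives
\begin{equation}\label{eq:grad}
\begin{aligned}
\nabla_xf_m&=\tfrac12T_m(x+y)-a_me_1+\tfrac12T_m^\top(x-y),\\
-\nabla_yf_m&=\tfrac12T_m(x+y)-a_me_1-\tfrac12T_m^\top(x-y).
\end{aligned}
\end{equation}
So in the orthonormal coordinates $(x\pm y)/\sqrt2$ the linear part of $B_m$ is $\operatorname{diag}(T_m,T_m^\top)$. The pairs $\{t-1,t\}$ that occur in $S_m$ are disjoint, which gives $\|S_m\|_{\rm op}\le1$ and $2\langle x,S_mx\rangle\le\|x\|^2$. Therefore
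\[
\|T_m\|_{\rm op}\le\mu+3c\le\tfrac L2+\tfrac L2=L,\qquad \langle x,T_mx\rangle\ge\mu\|x\|^2 ,
\]
and Assumptions~\ref{as:L} and~\ref{as:mu} hold.

\medskip
{\bf The solution.}
Let $P_t=\operatorname{diag}(\one_{\V_t})$, and define
\[
H=\mu I+\lambda W+c(P_1+P_2)\succ0,\qquad K=2c\,P_2H^{-1}P_1,\qquad \gamma=\|K\|_{\rm op}.
\]
Choose $a\ne0$ with $K^\top Ka=\gamma^2a$. Since $K=KP_1$, we can take it supported on $\V_1$.

\begin{lemma}\label{lem:solution}
The solution of \eqref{PF} with the functions \eqref{eq:bad} is $z^*=[U,U]$, where the columns $u_1,\dots,u_d\in\R^M$ of $U$ satisfy $u_1\neq0$ and $u_{t+2}=\gamma^2u_t$ for $1\le t\le d-2$.
\end{lemma}

\begin{proof}
When $x=y$, both lines of \eqref{eq:grad} equal $T_mx-a_me_1$. So for $z=[U,U]$ the equation $B(z)+\lambda Wz=0$ reads, column by column,
\[
Hu_1=a,\qquad Hu_t=2c\,P_tu_{t-1}\quad(2\le t\le d).
\]
These equations define $U$, and $[U,U]=z^*$ by uniqueness. Since $a=P_1a$, we have $Hu_2=Ka$. Since $Ka=P_2Ka$, we then have
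\[
Hu_3=2c\,P_1H^{-1}P_2Ka=K^\top Ka=\gamma^2Hu_1 .
\]
Thus $u_3=\gamma^2u_1$. The recursion is linear and has period two, so the claim follows.
\end{proof}

The solution is linear in $a$, and we scale $a$ so that $\|z^*\|=R$. The next lemma shows that the columns decay slowly.

\begin{lemma}\label{lem:rate}
We have $\gamma\ge e^{-13/\kappa}$.
\end{lemma}

\begin{proof}
In terms of the unit vectors $g_\pm=(\one_{\V_1}\pm\one_{\V_2})/\sqrt{2n}$,
\[
\gamma\ \ge\ \tfrac1n\one_{\V_2}^\top K\one_{\V_1}
=c\,\big(g_+^\top H^{-1}g_+-g_-^\top H^{-1}g_-\big).
\]
By the Cauchy--Schwarz inequality, $g^\top H^{-1}g=\max_{v\ne0}\langle g,v\rangle^2/v^\top Hv$ for every $g$. For $g_+$, the choice $v=\one$ gives
\[
g_+^\top H^{-1}g_+\ge\frac{2n}{\mu M+2nc}\ge\frac1{c+3\mu/2}.
\]
The unit vector $g_-$ is orthogonal to $\ker W$ and supported on $\V_1\cup\V_2$. So for every $v$, each of $\|v\|^2$, $v^\top Wv/\lmin$ and $v^\top(P_1+P_2)v$ is at least $\langle g_-,v\rangle^2$. Hence
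\[
g_-^\top H^{-1}g_-\le\frac1{\mu+\sigma+c}.
\]
Since $\sigma-\mu/2\ge\kappa^2\mu/2>0$, the difference of these two bounds is positive, and
\[
\frac1\gamma\le\frac{(c+3\mu/2)(\mu+\sigma+c)}{c\,(\sigma-\mu/2)}
=\Big(1+\frac{3\mu}{2c}\Big)\Big(1+\frac{c+3\mu/2}{\sigma-\mu/2}\Big)
\le\Big(1+\frac9\kappa\Big)\Big(1+\frac4\kappa\Big)\le e^{13/\kappa}.\qedhere
\]
\end{proof}

{\bf The progress of an algorithm.}
The rest is the usual argument of \cite{arjevani,scaman}. Let $E_j$ be the space of pairs $(x,y)$ with $x,y\in\spn\{e_1,\dots,e_j\}$, and let $E_0=\{0\}$.

\begin{lemma}\label{lem:progress}
Let $0\le j\le d$. As long as the number $q$ of completed communication rounds satisfies $q<j\Delta+\dist(m,\V_{j+1})$, we have $\Mem_m\subseteq E_j$.
\end{lemma}

\begin{proof}
First, if $m\notin\V_{j+1}$, then the oracles of node $m$ preserve $E_j$. Indeed, $S_m^\top$ lowers indices, $S_me_j=0$ if $j\ge1$, and $a_m=0$ if $j=0$. So $B_m(E_j)\subseteq E_j$ by \eqref{eq:grad}. The affine map $I+\eta B_m$ is injective, so it maps $E_j$ onto itself, and its inverse preserves $E_j$ too.

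Now use induction on the steps of the algorithm, for all $j$ and $m$ together. Initially all memories are $\{0\}$. A communication round preserves the claim, because $q$ grows by one and $\dist(\cdot,\V_{j+1})$ changes by at most one along an edge. A local step at $m\notin\V_{j+1}$ preserves $E_j$. Finally, consider a local step at $m\in\V_{j+1}$ with $q<j\Delta$. Then $j\ge1$ and $q<(j-1)\Delta+\dist(m,\V_j)$, so $\Mem_m\subseteq E_{j-1}$ before the step. This remains true after the step, because $m\notin\V_j$.
\end{proof}

{\bf Conclusion.}
Let $j$ be the smallest even integer greater than $q/\Delta$. Then $j\le q/\Delta+2$, and so $2j\le d$. Split $R^2=\|z^*\|^2$ into
\[
h=2\sum_{t\le j}\|u_t\|^2\qquad\text{and}\qquad \tau=2\sum_{t>j}\|u_t\|^2 .
\]
By Lemma~\ref{lem:progress} all outputs lie in $E_j$, so $\|\hat z-z^*\|^2\ge\tau$. By Lemma~\ref{lem:solution}, $u_{t+j}=\gamma^ju_t$ for $t\le j$, so $\tau\ge\gamma^{2j}h$. Lemma~\ref{lem:rate} then gives $R^2=h+\tau\le2e^{26j/\kappa}\tau$. Finally, by \eqref{eq:Delta},
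\[
\frac{26j}\kappa\le\frac{26q}{\kappa\Delta}+\frac{52}\kappa\le52\Big(\frac qN+1\Big).
\]
This proves \eqref{eq:main}. An algorithm that finds an $\varepsilon$-solution either has $q>k$ or obeys \eqref{eq:main}, and both cases give the last claim of the theorem. \qed

\section{Proofs of convergence theorems}\label{app:upper}

A bar denotes subtraction of $z^*$, as in $\bar z=z-z^*$. Both proofs use the following form of the extragradient--proximal inequality of \cite{solodov}.

\begin{lemma}\label{lem:step}
Let $0<\eta\mu\le\frac14$, $z^+=z-\eta(Av+B(w))$ and $\|w-z^+\|\le\frac12\|w-z\|$. Then
\[
\|\bar z^+\|^2\le(1-\eta\mu)\|\bar z\|^2-2\eta\langle A\bar v,\bar w\rangle-\tfrac14\|w-z\|^2 .
\]
\end{lemma}

\begin{proof}
We have $z-z^+=\eta(A\bar v+B(w)-B(z^*))$, so
\begin{align*}
\|\bar z^+\|^2&=\|\bar z\|^2-2\langle z-z^+,\bar w\rangle+\|w-z^+\|^2-\|w-z\|^2\\
&\le\|\bar z\|^2-2\eta\langle A\bar v,\bar w\rangle-2\eta\mu\|\bar w\|^2-\tfrac34\|w-z\|^2 .
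\end{align*}
Now use $2\|\bar w\|^2\ge\|\bar z\|^2-2\|w-z\|^2$.
\end{proof}

The exact Tseng step is $w=(I+\eta A)^{-1}(z-\eta B(z))$, $z^+=w+\eta(B(z)-B(w))$. For $\eta=1/(4L)$ it satisfies the hypotheses of the lemma with $v=w$. Since $A\succeq0$, we get
\begin{equation}\label{eq:tseng}
\|\bar z^+\|\le(1-\rho)\|\bar z\|,\qquad\rho=\frac\mu{8L}.
\end{equation}
For $A=0$ this is the rate of the extragradient method on any $\mu$-strongly monotone, $L$-Lipschitz operator.

\subsection{Proof of Theorem \ref{th:small}}

Write $|u|^2=\langle Au,u\rangle$. In \eqref{alg1} we have $\alpha\bar w=\bar u^+-(1-\alpha)\bar u$ and $u^+-v=\alpha(w-z)$. Hence
\begin{align*}
2\alpha\langle A\bar v,\bar w\rangle
&\ge|\bar v|^2+|\bar u^+|^2-|u^+-v|^2-(1-\alpha)\big(|\bar v|^2+|\bar u|^2\big)\\
&\ge|\bar u^+|^2-(1-\alpha)|\bar u|^2-\alpha^2\ell\|w-z\|^2 .
\end{align*}
Insert this into Lemma~\ref{lem:step} and use $\eta\alpha\ell\le\frac14$. The Lyapunov function $\|\bar z\|^2+\frac\eta\alpha|\bar u|^2$ of \cite{source} then contracts by the factor $1-\alpha/4$. Each iteration takes one round, which gives the communication bound.

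Once $Av$ is known, the map $G(w)=w-z+\eta(Av+B(w))$ is evaluated locally. It is $1$-strongly monotone and $\Lambda$-Lipschitz, where $\Lambda=1+\eta L$. Let $w^*$ be its zero. By \eqref{eq:tseng}, $\mathcal O(\Lambda\log4\Lambda)$ extragradient steps from $z$ give $\|w-w^*\|\le\|z-w^*\|/(4\Lambda)$. Then
\[
\|w-z^+\|=\|G(w)\|\le\tfrac14\|z-w^*\|\le\tfrac13\|w-z\| ,
\]
as required. Since $\Lambda/\alpha=1/\alpha+L/(4\mu)=\mathcal O(L/\mu)$, the bound on gradient calls follows. \qed

\subsection{Proof of Theorem \ref{th:large}}

Let $D_i=\|\bar z^i\|$, and let $\epsilon_i$ be the norm of the component of $v^i-Cs^i$ orthogonal to $\ker W$. From \eqref{alg2},
\begin{align*}
w^i-C^{-1}v^i&=(I-C^{-1})(v^i-Cs^i),\\
v^{i+1}-Cs^{i+1}&=r(C)\big(v^i-Cs^i+v^{i+1}-v^i\big).
\end{align*}
The matrix $I-C^{-1}$ vanishes on $\ker W$ and has norm at most $1$, and the map $I-\eta B$ is $2$-Lipschitz. Together with \eqref{eq:tseng}, this gives
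\[
D_{i+1}\le(1-\rho)D_i+2\epsilon_i,\qquad \epsilon_{i+1}\le\delta(\epsilon_i+2D_i+2D_{i+1}).
\]
Since $\delta=\rho/32$ and $\rho\le\frac18$,
\[
D_{i+1}+4\epsilon_{i+1}\le(1-\rho+16\delta)D_i+(2+20\delta)\epsilon_i\le(1-\rho/2)(D_i+4\epsilon_i).
\]
So $\mathcal O(\frac L\mu\log\frac1\varepsilon)$ iterations suffice. Each takes two gradient calls and $\mathcal O(\sqrt\chi\log\frac{2L}\mu)$ rounds. \qed

\section{Comparison with earlier lower bound constructions}\label{app:comp}

{\bf Single-machine instances.}
Yoon and Ryu \cite{yoon} transfer lower bounds from linear equations to biaffine min-max problems. Park and Ryu \cite{park} use shift-type operators for fixed-point problems and monotone inclusions. Closest to \eqref{eq:bad} is the work of Li et al.\ \cite{li}, who realize a directed shift as a saddle operator, by means of a coordinate reversal, to bound higher-order oracle complexity. We instead pair $T_m$ with its transpose. These three works do not concern a network penalty.

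{\bf The instance of \cite{source}.}
That instance penalizes only $Y$, whereas \eqref{eq:bad} is analyzed with both penalties of \eqref{PF}. It also couples coordinates only at the two end nodes of the path, which causes a loss for large $\lambda$. Summing its optimality equations over the $M$ nodes and letting $\lambda\to\infty$ gives
\[
M\mu\,y(t)+\frac{(L-\mu)^2}{\mu}\big(2y(t)-y(t-1)-y(t+1)\big)=0 .
\]
The limiting rate of decay therefore satisfies $\gamma+\gamma^{-1}-2=M\mu^2/(L-\mu)^2$, and it tends to $0$ as $M$ grows. In the same limit, \cite[Lemma~2]{source} asserts $\gamma\ge1-3\mu/(L-\mu)$, which thus cannot hold on long paths when $L>4\mu$. Groups of $M/3$ nodes remove this dependence on $M$, and Theorem~\ref{th:lower} confirms that the bound stated in \cite[Theorem~1]{source} is correct.

\end{document}
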